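\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{The exact number of sensors for locating radial waves of unrestricted support. Application to wave informed Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a wave in dimension $d\in\{2,3\}$ which is a sum of at most $m$ radial waves, with unknown centers and profiles and no bound on their supports. It is recorded during a finite time by sensors placed in the bounded region that contains the centers. We show that every layout of at most $2m(d+1)$ sensors fails to locate the centers: two smooth, compactly supported initial conditions with disjoint sets of centers give the same nonzero record at each sensor. Conversely, almost every layout of $2m(d+1)+1$ sensors locates all configurations, provided that the record lasts more than $4m$ crossing times of the region and that no source is a polynomial in time at its own center. An unknown wave speed costs exactly one more sensor. One radial source in space thus requires nine sensors, or ten if the speed is unknown, against four for multilateration. For one source and a somewhat longer record, we finally show that the Gaussian process likelihood method of Henderson, Noble and Roustant attains these numbers, under smoothness and approximation assumptions on the kernel.
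\end{abstract}

{\footnotesize Keywords: wave equation, radial symmetry, source localization, number of sensors, Gaussian process regression, mean periodic functions.}

\section{Introduction}
A finite set of sensors cannot determine an arbitrary initial condition of the wave equation; see \cite{AQ} for the underlying theory of spherical means. Any method working with a few sensors must therefore assume some structure. Radial symmetry about an unknown point is a natural assumption, since it gives a meaning to the position of an extended source and leaves its profile free.

Henderson, Noble and Roustant \cite{HNR} built explicit covariance kernels for this model in dimension $3$. The center and the wave speed are hyperparameters of their kernels, and are estimated from the marginal likelihood. They relate the small source limit of this procedure to multilateration, where four sensors in general position isolate the source (\cite{HNR}, Section 3.3). They then apply it numerically to one or two extended sources, with sensors scattered in a cube that overlaps the supports. No localization guarantee is given there for extended sources.

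In this article, we determine how far the four sensor guarantee extends to the full radial model, that of \cite{HNR}, Proposition 3.3, in which the support is not restricted. For one source in $\R^3$ and a known speed, no layout of eight sensors is enough, whatever the method and however long the record (Proposition \ref{p:lower}). For a layout in general position, the pairs of positions which can be confused are even dense. On the other hand, almost every layout of nine sensors works for all centers and all nonpolynomial signals at once, if the record lasts more than four crossing times (Proposition \ref{p:upper}). For $m$ sources, the exact number is $8m+1$ in space and $6m+1$ in the plane. We also find the exact number when the speed is unknown, and when the guarantee is only required for prescribed true centers (Proposition \ref{p:fixed}). For one source, we show that the likelihood method needs no additional sensor (Proposition \ref{p:lik}).

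Our examples are truncated standing waves of high frequency, which are still passing through the sensors when the record stops. Remark \ref{r:four} shows that large supports are needed for nine sensors to be necessary. The results concern the radial model as a whole, and not the particular test cases of \cite{HNR}.

The number eight is easy to guess. Two monochromatic radial waves are described, up to a common factor, by two centers, one frequency and one amplitude ratio. A count of parameters does not prove either bound, however. For the lower bound, eight transcendental equations in eight unknowns must be given a \emph{real} solution, for every layout. For the upper bound, the unknown profiles are infinite dimensional and the record is finite.

\paragraph{Related literature}
The sensor counts we know of concern sources with much more restricted signals. Boutin and Kemper \cite{BK} study multilateration from arrival times when the emission times are unknown. Ji and Liu \cite{JL} identify point sources with frequency independent strengths from finitely many sensors. Liu, Shi and Wang \cite{LSW} use $6m-2$ sensors for $m$ such sources of a biharmonic wave. The closest sharp result is that of Jin and Zhou \cite{JZ} for the heat equation. For $m$ translates of a common radial profile with positive strengths, they show that every layout of $dm+1$ sensors in general position works, and that some such layout of $dm$ sensors fails. Here each source has its own unknown profile, and the lower bound applies to every layout.

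Counting arguments for narrowband arrays are classical \cite{WZ,HN}. The form we use, Lemma \ref{l:witness}, is a version of the results of Sontag \cite{So} and Amir et al.\ \cite{Am}. Producing zeros of exponential sums from Kronecker's theorem is an idea of H.~Bohr; we combine it with Rado's theorem on independent transversals \cite{Ra}. The passage from single frequencies to arbitrary signals borrows the cutting argument of the theory of mean periodic functions \cite{Ka}, and the division theorem of Ehrenpreis \cite{Eh}. The latter was applied to snapshots of waves in \cite{CGKW}.

\paragraph{Organization of the paper}
Section 2 describes radial waves and the localization problem. Section 3 contains the matching bounds, and Section 4 the application to the marginal likelihood. Section 5 lists open questions. The classical results that we use and the proofs are in the appendix.

\paragraph{Notations}
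Throughout, $d\in\{2,3\}$, $S$ is the unit sphere of $\R^d$ and $d\gamma$ is its uniform probability measure. For $\rho\ge0$, $\beta_\rho$ is the image of $d\gamma$ under $\gamma\mapsto\rho\gamma_1$. It is an even probability measure with support $[-\rho,\rho]$. With the convention $\hat u(z)=\int e^{-izt}u(t)dt$, we have $\hat\beta_\rho(z)=\varphi(\rho z)$, where $\varphi(z)=\sin z/z$ if $d=3$ and $\varphi$ is the Bessel function $J_0$ if $d=2$. Points of $\R^d$ are in \emph{general position} if any $d+1$ or fewer of them are affinely independent.

\section{Background on radial waves}

\subsection{Sources and their signals}
Let $w$ solve $c^{-2}\partial_t^2w=\Delta w$ with smooth, compactly supported initial conditions $(u_0,v_0)$, both radial about $a$. Setting $f=w(a,\cdot)$, we have
\begin{equation}\label{e:source}
w(x,t)=\int_S f\big(t+\gamma\cdot(x-a)/c\big)\,d\gamma=(\beta_{|x-a|/c}*f)(t).
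\end{equation}
Indeed, $w$ is a Fourier superposition of the waves $\varphi(k|x-a|)e^{\pm ickt}$, each of which satisfies \eqref{e:source}. We call \emph{source} any function of the form \eqref{e:source} with $f\in C(\R)$. We call $a$ its center, $c$ its speed and $f$ its \emph{signal}.

\subsection{The localization problem}
Fix a nonempty bounded open set $\Omega\subset\R^d$ of diameter $D$, a duration $T>0$ and a set $\mathcal C\subset(0,\infty)$ of possible speeds. Either $\mathcal C$ is a point and we set $\delta=0$, or it is a compact interval of positive length and we set $\delta=1$. The \emph{crossing time} is
\[
L=D/\min\mathcal C .
\]
A \emph{layout} is a tuple of distinct points $x_1,\dots,x_q\in\Omega$. The \emph{record} of $w$ is the restriction to $[0,T]$ of $(w(x_i,\cdot))_{i\le q}$.

An \emph{$m$-configuration} is a sum of at least one and at most $m$ sources, with distinct centers in $\Omega$ and a common speed in $\mathcal C$, none of whose signals is a polynomial on $[0,T]$. Some exclusion of this kind is unavoidable. The waves $1$ and $t$ are radial about every point, and the waves $|x-a|^2+dc^2t^2$ span a finite dimensional space as $a$ varies.

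A layout \emph{locates} $m$-configurations if any two of them with the same record have the same set of centers.

\section{The number of sensors needed for localization}

\subsection{A lower bound for every layout}
\begin{proposition}\label{p:lower}
Let $m\ge1$ and $T>0$, and consider any layout with
\[
q\le 2m(d+1)+\delta .
\]
(i) There are two $m$-configurations, with $2m$ distinct centers in total, which have the same record. No sensor records the zero function. Each source has $v_0=0$ and a smooth, compactly supported $u_0$.\\
(ii) If the layout is in general position, the centers can be taken arbitrarily close to any $2m$ prescribed points of $\Omega$.
\end{proposition}

The proof works at a large wavenumber $k$. Moving a center by $O(1/k)$ then changes the phases at the sensors by $O(1)$ and leaves the amplitudes almost unchanged. Moreover, the choice of $k$ lets us approximate any table of initial phases. We select a table for which the equations have a nondegenerate zero, and such a zero survives the approximation. Layouts which lie mostly in a hyperplane are treated with mirror pairs of sources.

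\subsection{A matching upper bound}
\begin{proposition}\label{p:upper}
Let $m\ge1$, $T>4mL$ and
\[
q\ge 2m(d+1)+\delta+1 .
\]
For almost every layout, any two $m$-configurations with the same record have the same centers and the same speed. Their signals at each center differ by a polynomial on $[0,T]$.
\end{proposition}

The exceptional null set does not depend on the configurations. Hence, for $T>4mL$, the smallest size of a layout that locates $m$-configurations is exactly $2m(d+1)+\delta+1$. Independent uniform sensors achieve it with probability one, and no design saves a sensor.

\subsection{Prescribed true centers}
One may ask for less, and fix the true centers before drawing the layout. The true signals and the competing configuration remain arbitrary.

\begin{proposition}\label{p:fixed}
(i) Let $T>0$, and consider a layout in general position with $q\le m(d+2)+\delta$. For almost every $(a_1,\dots,a_m)\in\Omega^m$, the conclusion of Proposition \ref{p:lower}(i) holds with the first configuration centered exactly at $a_1,\dots,a_m$.\\
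(ii) Let $T>4mL$ and $q\ge m(d+2)+\delta+1$, and fix distinct points $a_1,\dots,a_m\in\Omega$. For almost every layout, the conclusion of Proposition \ref{p:upper} holds whenever one of the two configurations has these centers.
\end{proposition}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|c|c|}\hline
 & \multicolumn{2}{c|}{$d=3$} & \multicolumn{2}{c|}{$d=2$}\\ \cline{2-5}
 & $c$ known & $c$ unknown & $c$ known & $c$ unknown\\ \hline
All centers & $8m+1$ & $8m+2$ & $6m+1$ & $6m+2$\\
Prescribed centers & $5m+1$ & $5m+2$ & $4m+1$ & $4m+2$\\ \hline
\end{tabular}
\caption{Numbers of sensors given by Propositions \ref{p:lower} to \ref{p:fixed}, for $T>4mL$.}
\end{table}

\subsection{Discussion: comparison with multilateration}
\begin{remark}[The role of the support]\label{r:four}
Let $d=3$, $m=1$ and $\mathcal C=\{c\}$. The examples of Proposition \ref{p:lower} can be supported in balls of any radius $R>cT+D$. If instead all sources have initial support of radius $R<cT-D$, and no center is at a sensor, then any four noncoplanar sensors suffice.

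To see this, consider two such $1$-configurations with the same record. By Huygens' principle their signals end at times $\tau,\tau'\in(0,R/c]$. Let $\rho_i,\rho_i'$ be the travel times to $x_i$. The record at $x_i$ ends at $\tau+\rho_i=\tau'+\rho_i'<T$. A short time $s$ earlier, it equals $(2\rho_i)^{-1}\int_{\tau-s}^\tau f$, and likewise for the second source. So $\rho_i-\rho_i'$ and $\rho_i/\rho_i'$ are both independent of $i$. Either $\rho_i=\rho_i'$ for all $i$, or both centers are equidistant from the four sensors. In each case the centers coincide.

The change from four to nine sensors thus takes place when $R$ is within $D$ of $cT$.
\end{remark}

\begin{remark}[No uniform margin]\label{r:margin}
Take any finite layout and almost any $2m$ centers. Step 3 of the proof of Proposition \ref{p:lower}, used with $v=0$ and without the rank condition, gives two configurations with these centers whose records have an arbitrarily small relative difference. Additional sensors remove exact ambiguities, but do not give a relative margin that is uniform over all frequencies.
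\end{remark}

\section{Application to Gaussian process regression}
Let $w^*$ be one source, with center $a^*\in\Omega$, speed $c^*\in\mathcal C$ and signal $f^*$. Each sensor is read at $N$ equally spaced times $0=t_1<\dots<t_N=T$, with independent centered Gaussian errors of fixed variance. Denote by $Z$ the $qN$ observation points and by $Y\in\R^{qN}$ the data. Given kernels $(k_\theta)_{\theta\in\Theta}$ and a fixed $\lambda>0$, set $K_\theta=k_\theta(Z,Z)$. The negative log marginal likelihood is
\[
\mathcal L_N(\theta)=Y^T(K_\theta+\lambda I)^{-1}Y+\log\det(K_\theta+\lambda I).
\]
The hyperparameter $\theta$ contains a center $a(\theta)\in\overline\Omega$ and a speed $c(\theta)\in\mathcal C$. We make two assumptions on the reproducing kernel Hilbert spaces $\mathcal H_\theta$.
\begin{itemize}
\item[(H1)] Each $v\in\mathcal H_\theta$ is a source with center $a(\theta)$ and speed $c(\theta)$. Moreover, $\sum_i\|v(x_i,\cdot)\|_{H^1(0,T)}^2\le C\|v\|_{\mathcal H_\theta}^2$, with $C$ independent of $\theta$.
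\item[(H2)] For some $\theta^*\in\Theta$, the record of $w^*$ is a uniform limit of records of elements of $\mathcal H_{\theta^*}$.
\end{itemize}
For example, take $d=3$ and the kernel $k_{\mathrm u}^{\mathrm{wave}}$ of \cite{HNR}, Proposition 3.3. Let $k_{\mathrm u}^0$ be a Mat\'ern $5/2$ kernel whose variance and length scale range over compact subsets of $(0,\infty)$, and let $(a,c)$ range over $\overline\Omega\times\mathcal C$. The elements of $\mathcal H_\theta$ have $u_0=h(|x-a|^2)$ with $h\in H^3(\R)$, and signal $h(c^2t^2)+2c^2t^2h'(c^2t^2)$. So (H1) holds by \eqref{e:source}, and (H2) holds for every smooth radial $u_0$ with $v_0=0$.

\begin{proposition}\label{p:lik}
Let $q\ge2d+3+\delta$ and $T>6L$. Almost every layout has the following property. Let $w^*$ be any source whose signal is not a polynomial on $[L,T-L]$, and assume (H1) and (H2). If $\hat\theta_N$ is an estimator with $\mathcal L_N(\hat\theta_N)\le\mathcal L_N(\theta^*)$, for instance a global minimizer, then
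\[
\big(a(\hat\theta_N),c(\hat\theta_N)\big)\longrightarrow(a^*,c^*)\quad\text{in probability as }N\to\infty .
\]
\end{proposition}

With fewer sensors, the two sources of Proposition \ref{p:lower} give data with the same law for every $N$, so no estimator of the center is consistent for both. Their signals are cosines on $[0,T]$, and for $d=3$ both satisfy (H2) with the Mat\'ern kernel above. The number of sensors in Proposition \ref{p:lik} therefore cannot be lowered by any method.

\section{Conclusion and perspectives}
For radial waves of unrestricted support with nonpolynomial signals, and records longer than $4mL$, we found the exact number of sensors needed for localization in dimensions two and three. In space, the four sensors of multilateration must be replaced by nine, and each further source costs eight more.

Three questions remain. First, our use of Kronecker's theorem gives no bound on the frequency of the first ambiguity, and fewer sensors may be enough for band limited profiles. Second, Remark \ref{r:margin} asks for the rate at which the margin decays with the frequency. Third, we do not claim that the duration $4mL$ is optimal.

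\appendix
\section{Appendix}

\subsection{Classical tools}
The function $\varphi$ is even and entire. With $\vartheta=(d-1)\pi/4$ and a constant $C_d>0$,
\begin{equation}\label{e:asym}
\varphi(s)=C_d\,s^{-(d-1)/2}\big(\cos(s-\vartheta)+O(1/s)\big),\qquad s\to+\infty .
\end{equation}
We also use the following four theorems.
\begin{itemize}
\item \emph{Kronecker.} If $r_1,\dots,r_n$ are linearly independent over $\mathbb Q$, every point of $(\R/2\pi\mathbb Z)^n$ is a limit of $(kr_1,\dots,kr_n)$ along a real sequence $k\to+\infty$.
\item \emph{Rado} \cite{Ra}. Given subsets $G_1,\dots,G_q$ of a finite dimensional vector space, one can pick linearly independent vectors $g_i\in G_i$ if and only if $\dim\operatorname{span}\bigcup_{i\in I}G_i\ge|I|$ for all $I\subset\{1,\dots,q\}$.
\item \emph{Titchmarsh} (\cite{Ho}, Theorem 4.3.3, applied after a cutoff). If $u,v$ are nonzero distributions on $\R$ with supports bounded on the left, then $\min\supp(u*v)=\min\supp u+\min\supp v$.
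\item \emph{Ehrenpreis} (\cite{Eh}; \cite{Ho}, Section 16.3). Let $\mu,h$ be compactly supported distributions. Suppose that $\hat\mu$ is \emph{slowly decreasing}: for some $A>0$ and every real $\xi$, there is a real $\xi'$ with $|\xi'-\xi|\le A\log(2+|\xi|)$ and $|\hat\mu(\xi')|\ge(A+|\xi|)^{-A}$. If $\hat h/\hat\mu$ is entire, it is the Fourier transform of a compactly supported distribution.
\end{itemize}

\subsection{Proofs of the lower bounds}

\begin{proof}[Proof of Proposition \ref{p:lower}]
\emph{Step 1: reduction to standing waves.} Set $\varepsilon_j=+$ for $j\le m$ and $\varepsilon_j=-$ for $m<j\le2m$. Take distinct points $a_1,\dots,a_{2m}\in\Omega$, none of them a sensor. Introduce the parameter $v=(g,b,\kappa_+,\kappa_-)$, where $g\in\R^{2m}$, $b\in(\R^d)^{2m}$ and $\kappa_\pm\in\R$. If $\delta=0$, we impose $\kappa_+=\kappa_-$. Define
\[
U^\pm_{k,v}(x)=C_d^{-1}k^{(d-1)/2}\sum_{j:\ \varepsilon_j=\pm}(1+g_j)\,\varphi\big((k+\kappa_\pm)\,|x-a_j-b_j/k|\big).
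\]
It is enough to find sequences $k\to\infty$ and $v\to0$ such that
\begin{equation}\label{e:goal}
U^+_{k,v}(x_i)=U^-_{k,v}(x_i)\ne0\qquad\text{for all }i .
\end{equation}
Indeed, pick $c\in\mathcal C$, in the interior if $\delta=1$, and set $c_\pm=c(k+\kappa_+)/(k+\kappa_\pm)$. For large $k$ these speeds are in $\mathcal C$, and the points $a_j+b_j/k$ are distinct and in $\Omega$. The waves $U^\pm_{k,v}(x)\cos(c(k+\kappa_+)t)$ are then $m$-configurations with speeds $c_\pm$ and the same record. Multiply the initial position of each source by a smooth, compactly supported radial cutoff equal to $1$ up to the radius $D+c_\pm T$. By finite speed of propagation, nothing changes on $\Omega\times[0,T]$.

\emph{Step 2: the high frequency equations.} Set
\[
r_{ij}=|a_j-x_i|,\qquad \gamma_{ij}=(a_j-x_i)/r_{ij},\qquad A_{ij}=r_{ij}^{-(d-1)/2}.
\]
Uniformly for bounded $v$,
\[
(k+\kappa_{\varepsilon_j})|x_i-a_j-b_j/k|=kr_{ij}+\kappa_{\varepsilon_j}r_{ij}+\gamma_{ij}\cdot b_j+O(1/k).
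\]
Suppose that $kr_{ij}-\vartheta\to\alpha_{ij}$ modulo $2\pi$ along a sequence $k\to\infty$. By \eqref{e:asym}, the function $F_{k,i}(v)=U^+_{k,v}(x_i)-U^-_{k,v}(x_i)$ converges locally uniformly to
\[
\Phi_i(v)=\sum_j\varepsilon_j(1+g_j)A_{ij}\cos\big(\alpha_{ij}+\kappa_{\varepsilon_j}r_{ij}+\gamma_{ij}\cdot b_j\big).
\]
Fix $i$, and write $p_j=\varepsilon_jA_{ij}\cos\alpha_{ij}$ and $s_j=-\varepsilon_jA_{ij}\sin\alpha_{ij}$. Then $\Phi_i(0)=\sum_jp_j$, and
\[
d\Phi_i(0)v=\sum_jp_jg_j+\sum_js_j\big(\gamma_{ij}\cdot b_j+r_{ij}\kappa_{\varepsilon_j}\big).
\]
Call the row of phases $(\alpha_{ij})_j$ \emph{admissible} if $\sum_jp_j=0$ and $\sum_{j\le m}p_j\neq0$.

Among the admissible rows with all $|p_j|<A_{ij}$, the vector $p$ ranges over a nonempty open subset of the hyperplane $\{\sum p_j=0\}$. For each such $p$, the $s_j$ are nonzero and their signs are free. Hence the admissible pairs $(p,s)$ span $\{\sum p_j=0\}\times\R^{2m}$. For a nonempty set $I$ of sensors, let $V_I$ be the span of all the forms $d\Phi_i(0)$ obtained from $i\in I$ and admissible rows. It follows that $V_I$ is spanned by the forms
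\begin{equation}\label{e:forms}
g_j-g_l\qquad\text{and}\qquad(a_j-x_i)\cdot b_j+|a_j-x_i|^2\kappa_{\varepsilon_j}\qquad(i\in I,\ \ j,l\le2m).
\end{equation}

\emph{Step 3: a criterion.} Let $I_1$ be a set of sensors and $E$ a linear subspace of parameters $v$. Assume that
\begin{itemize}
\item[(a)] the numbers $r_{ij}$, $i\in I_1$, $j\le 2m$, are linearly independent over $\mathbb Q$;
\item[(b)] for every nonempty $I\subset I_1$, the restrictions to $E$ of the forms in $V_I$ span a space of dimension at least $|I|$.
\end{itemize}
We claim that \eqref{e:goal} then holds for $i\in I_1$, along sequences $k\to\infty$ and $v\to0$ in $E$.

By (b) and Rado's theorem, there are admissible rows for which the forms $d\Phi_i(0)|_E$, $i\in I_1$, are independent. By (a) and Kronecker's theorem, these phases are reached along a sequence $k\to\infty$. Let $F_k=(F_{k,i})_{i\in I_1}$ and $\Phi=(\Phi_i)_{i\in I_1}$, so that $\Phi(0)=0$. Choose a subspace $E'\subset E$ on which $\Lambda=d\Phi(0)$ is an isomorphism onto $\R^{I_1}$. Near $0$ in $E'$, we have $|v-\Lambda^{-1}\Phi(v)|\le|v|/2$. So each small closed ball of $E'$ centered at $0$ is mapped into itself by $v\mapsto v-\Lambda^{-1}F_k(v)$, for $k$ large in the sequence. Brouwer's theorem gives zeros of $F_k$ that tend to $0$. At these zeros, $U^+_{k,v}(x_i)\to\sum_{j\le m}p_j\ne0$. This proves the claim.

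To obtain (a), note that the distances from $a_1,a_2,\dots$ to finitely many distinct fixed points are independent over $\mathbb Q$ for almost every choice of the $a_j$. Indeed, a nontrivial linear combination of these distances is analytic on a connected open set of full measure. It is not identically zero, because each distance is singular at its own place. It therefore vanishes on a null set, and there are countably many rational combinations.

\emph{Step 4: the case where every hyperplane misses at least $2m+1$ sensors.} Let $I_1$ contain all the sensors and let $E$ be the whole parameter space. Choose the $a_j$ satisfying (a), outside the proper affine subspaces spanned by sensors, and outside the spheres through $d+1$ affinely independent sensors. Almost every choice is allowed. We check (b) for a set $I$ whose affine hull has dimension $n$.

Suppose that $n=d$. For each $j$, the vectors $(a_j-x_i,|a_j-x_i|^2)$, $i\in I$, span $\R^{d+1}$. Otherwise a hyperplane or a sphere would contain $a_j$ and all these sensors. By \eqref{e:forms}, $V_I$ then contains every coordinate of $b$ and $\kappa_\pm$, so that
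\[
\dim V_I=(2m-1)+2md+(1+\delta)=2m(d+1)+\delta\ge q .
\]
Suppose that $n<d$. For each $j$, the vectors $a_j-x_i$ span a space of dimension $n+1$, so
\[
\dim V_I\ge 2m(n+2)-1 .
\]
If $n=0$, then $|I|=1$. If $n=d-1$, then $|I|\le q-2m-1\le2md\le 2m(d+1)-1$. In the remaining case, $d=3$ and $n=1$. Some plane contains $I$ and one more sensor, so $|I|\le q-2m-2\le6m-1$. Thus (b) holds in all cases, and \eqref{e:goal} follows.

\emph{Step 5: the case where a hyperplane $H$ misses at most $2m$ sensors.} We may assume that $H$ contains a sensor, since otherwise $q\le2m$ and any hyperplane will do. Let $\sigma$ be the reflection in $H$ and $\sigma_0$ its linear part. Choose $a_1,\dots,a_m$ in a ball of $\Omega$ centered at that sensor, and set $a_{m+j}=\sigma a_j$. Let
\[
E=\{g=0,\ \kappa_\pm=0,\ b_{m+j}=\sigma_0b_j\text{ for }j\le m\}.
\]
For $v\in E$ we have $U^-_{k,v}=U^+_{k,v}\circ\sigma$. So the equality in \eqref{e:goal} is automatic on $H$, and \eqref{e:goal} holds at $\sigma x_i$ if it holds at $x_i$. Let $I_1$ consist of the sensors outside $H$, keeping only one from each mirror pair. Then $|I_1|\le2m$.

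For almost every $(a_1,\dots,a_m)$, the $2m$ centers are distinct and the following two properties hold. First, no $a_j$ is on the line through $x_i$ and $\sigma x_i$, for $i\in I_1$. The restriction of $V_{\{i\}}$ to $E$ then contains the $2m$ independent forms $(a_j-x_i)\cdot b_j$ and $(a_j-\sigma x_i)\cdot b_j$, $j\le m$, which gives (b). Second, the distances from $a_1,\dots,a_m$ to the points $x_i$ and $\sigma x_i$, $i\in I_1$, and to the sensors in $H$ are jointly independent over $\mathbb Q$. This gives (a). It also lets us require in Step 3 that $kr_{ij}-\vartheta\to0$ modulo $2\pi$ for $x_i\in H$ and $j\le m$. For these sensors, $U^+_{k,v}(x_i)\to\sum_{j\le m}A_{ij}>0$. Hence \eqref{e:goal} holds at every sensor, and (i) is proved.

\emph{Step 6: proof of (ii).} Add sensors in general position until $q=2m(d+1)+\delta$. Every hyperplane then misses at least $q-d\ge2m+1$ sensors. Step 4 applies to almost every $(a_j)\in\Omega^{2m}$, and the centers $a_j+b_j/k$ tend to $a_j$.
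\end{proof}

\begin{proof}[Proof of Proposition \ref{p:fixed}(i)]
Choose $(a_j)_{j\le2m}$ as in Step 4 above. By Fubini's theorem, this is possible for almost every $(a_1,\dots,a_m)$. Apply Step 3 to all the sensors, with $E=\{b_1=\dots=b_m=0\}$, so that the first $m$ centers do not move.

If $|I|\le d$, the vectors $a_{2m}-x_i$, $i\in I$, are independent, and (b) holds. If $|I|\ge d+1$, the sensors in $I$ affinely span $\R^d$. The restricted forms \eqref{e:forms} with $j>m$ then give $\kappa_-$ and all the coordinates of $b_{m+1},\dots,b_{2m}$, and those with $j\le m$ give $\kappa_+$. Together with the forms $g_j-g_l$, the dimension is $(2m-1)+md+(1+\delta)=m(d+2)+\delta\ge q$.
\end{proof}

\subsection{Proofs of the upper bounds}

We first record two elementary facts. The first one is a version of the principle in \cite{So,Am}.

\begin{lemma}\label{l:witness}
Let $O\subset\R^P$ be open, and let $U:O\times\R^d\to\C$ be smooth, and real analytic in its second variable. Let $n>P$. For almost every $(x_1,\dots,x_n)$, each $\eta\in O$ such that $U(\eta,x_1)=\dots=U(\eta,x_n)=0$ satisfies $U(\eta,\cdot)\equiv0$.
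\end{lemma}
\begin{proof}
If $U(\eta,\cdot)\not\equiv0$ vanishes at $x_i$, it does so to a finite order. Hence the real or imaginary part $W_i$ of some $x$-derivative of $U$ satisfies $W_i(\eta,x_i)=0$ and $\nabla_xW_i(\eta,x_i)\ne0$. There are countably many choices of $(W_1,\dots,W_n)$. For each of them, these conditions define a submanifold of $O\times\R^{nd}$ of dimension $P+nd-n<nd$. Its projection on $\R^{nd}$ is a null set.
\end{proof}

\begin{lemma}\label{l:indep}
Let $z\in\C\setminus\{0\}$, and let $(a_j,c_j)\in\R^d\times(0,\infty)$ be finitely many distinct pairs. The functions $x\mapsto\varphi(z|x-a_j|/c_j)$ are linearly independent.
\end{lemma}
\begin{proof}
Different speeds give different eigenvalues of the Laplacian, so we may assume that $k=z/c_j$ does not depend on $j$. A linear combination with coefficients $v_j$ equals
\[
\int_Se^{ik\gamma\cdot x}G(\gamma)\,d\gamma,\qquad G(\gamma)=\sum_jv_je^{-ik\gamma\cdot a_j}.
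\]
If it vanishes identically, differentiating at $x=0$ shows that $G$ is orthogonal to all polynomials. So $G=0$ on $S$.

Choose orthonormal vectors $e_1,e_2$ such that the numbers $\alpha_j=a_j\cdot e_1+ia_j\cdot e_2$ are distinct. Restricting $G$ to the corresponding circle and continuing analytically, we get
\[
\sum_jv_j\exp\big(-ik(\bar\alpha_j\zeta+\alpha_j/\zeta)/2\big)=0\qquad\text{for all }\zeta\in\C\setminus\{0\}.
\]
Let $\zeta\to\infty$ along a ray on which the real parts of $-ik\bar\alpha_j\zeta$ are distinct. The terms have distinct exponential rates, so all $v_j$ vanish.
\end{proof}

From now on, a \emph{family} is a list of $n\le2m$ distinct pairs $(a_j,c_j)\in\R^d\times(0,\infty)$, with $n\ge1$, in which the speeds take at most $1+\delta$ values. We set $P=2md+\delta$. In the setting of Proposition \ref{p:fixed}(ii), we only consider families in which all but at most $m$ pairs have their center among the prescribed points, and we set $P=md+\delta$. In both settings, the assumption on $q$ reads
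\begin{equation}\label{e:q}
q>P+2m .
\end{equation}
A subfamily of a family is a family. Up to a common scaling of the speeds, the families are smoothly parametrized by finitely many open sets of dimension at most $P$; we write $\eta$ for the parameter. This scaling does not affect the properties below. Given a family and a layout, set
\[
\rho_{ij}=|x_i-a_j|/c_j,\qquad B=(\beta_{\rho_{ij}})_{i\le q,\,j\le n},\qquad \hat B(z)=(\varphi(\rho_{ij}z))_{i,j}.
\]

\begin{lemma}\label{l:generic}
Assume \eqref{e:q}. For almost every layout, the matrix $B$ of every family has the following properties.
\begin{itemize}
\item[(B1)] Let $u$ be a vector of distributions with supports bounded on the left, and let $t_0\in\R$. If $B*u=0$ on $(-\infty,t_0)$, then $u=0$ on $(-\infty,t_0)$.
\item[(B2)] Some $n\times n$ minor of $\hat B$ is slowly decreasing.
\item[(B3)] $\hat B(z)$ has rank $n$ for every $z\in\C\setminus\{0\}$.
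\end{itemize}
\end{lemma}
\begin{proof}
\emph{Step 1: a sensor without ties.} For $\tau\in\R^n$, consider
\[
\prod_j|x-a_j|^2\ \prod_{j<l}\ \prod_{\pm,\pm}\Big(\tau_j-\tau_l\pm\frac{|x-a_j|}{c_j}\pm\frac{|x-a_l|}{c_l}\Big).
\]
This is a polynomial in $x$ whose coefficients are smooth in $(\eta,\tau)$. It is not zero, because the pairs are distinct, so that each factor is a nonzero analytic function on the connected set $\R^d\setminus\{a_1,\dots,a_n\}$. There are at most $P+n<q$ parameters. By Lemma \ref{l:witness}, almost every layout satisfies the following property.
\begin{itemize}
\item[$(\ast)$] For every family and every $\tau\in\R^n$, there is a sensor $i$ for which all the $\rho_{ij}$ are positive and the numbers $\tau_j-\rho_{ij}$, $j\le n$, are distinct.
\end{itemize}

\emph{Step 2: $(\ast)$ implies (B1).} Assume that $u\neq0$. Let $\tau_j=\min\supp u_j$ if $u_j\ne0$, choose the other $\tau_j$ arbitrarily, and take $i$ from $(\ast)$. By Titchmarsh's theorem, the supports of the nonzero terms $\beta_{\rho_{ij}}*u_j$ start at the distinct times $\tau_j-\rho_{ij}$. The support of their sum starts at the earliest of these times. Hence $\tau_j\ge\tau_j-\rho_{ij}\ge t_0$ whenever $u_j\neq0$.

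\emph{Step 3: $(\ast)$ implies (B2).} Keep the rows in which all $\rho_{ij}$ are positive, and consider the matrix
\[
M(\xi)=\big(\rho_{ij}^{-(d-1)/2}\cos(\rho_{ij}\xi-\vartheta)\big)_{i,j}.
\]
Its entries belong to the integral domain of finite sums $\sum_\tau h_\tau e^{i\tau\xi}$ with real frequencies $\tau$. Suppose that $Mv=0$ for a nonzero vector $v$ of such sums. Let $\tau_j$ be the lowest frequency of $v_j$ when $v_j\neq0$, and take $i$ from $(\ast)$. The nonzero terms of $(Mv)_i$ have distinct lowest frequencies $\tau_j-\rho_{ij}$, so they cannot add up to zero.

Thus $M$ has a nonzero $n\times n$ minor $\Pi$. By \eqref{e:asym}, the corresponding minor of $\hat B$ is
\[
C_d^n\,\xi^{-n(d-1)/2}\big(\Pi(\xi)+O(1/\xi)\big),\qquad\xi\to+\infty .
\]
As $\Pi$ is almost periodic, every interval of some fixed length contains a point where $|\Pi|$ exceeds a fixed positive number. The minor of $\hat B$ is even, so it is slowly decreasing.

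\emph{Step 4: proof of (B3).} Suppose that the layout satisfies $(\ast)$, and that (B3) fails for some family and some $z\ne0$. Passing to a minimal dependent set of columns, we may assume that $\hat B(z)$ has rank exactly $n-1$. Choose a set $J$ of $n-1$ rows which are independent at $z$. They are then independent over the field of meromorphic functions. By (B2), $\hat B$ has rank $n$ over this field. So $J$ extends to a set $I$ of $n$ rows whose determinant $\Delta_I(\eta,\cdot)$ is not identically zero, although $\Delta_I(\eta,z)=0$.

Let $U(\eta,z,x)$ be the determinant formed by the rows $J$ of $\hat B(z)$ and the row $(\varphi(z|x-a_j|/c_j))_j$. It vanishes when $x$ is any sensor. It is not identically zero in $x$, by Lemma \ref{l:indep} and the choice of $J$.

Fix one of the finitely many parametrizations, and fix $I$ and $J$. The conditions that $z\neq0$, that the rows $J$ are independent, that $\Delta_I(\eta,\cdot)\not\equiv0$ and that $\hat B(z)$ has rank less than $n$ are each open or closed. So the layouts for which some $(\eta,z)$ satisfies them form a $\sigma$-compact set. We show that this set is null.

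Fix the sensors $(x_i)_{i\in I}$. Since $\varphi$ is even, $\Delta_I$ and $U$ are smooth in $\eta$, and $U$ is analytic in $x$. The point $z$ is a simple zero of some derivative $\partial_z^\nu\Delta_I(\eta,\cdot)$. By the implicit function theorem, $(\eta,z)$ lies on one of countably many smooth local graphs $z=\zeta(\eta)$, which do not depend on the remaining sensors. There are $q-n>P$ remaining sensors, and all are zeros of $U(\eta,\zeta(\eta),\cdot)\not\equiv0$. By Lemma \ref{l:witness}, applied on each graph, they lie in a null set. Fubini's theorem concludes the proof.
\end{proof}

The next lemma passes from single frequencies to arbitrary signals and finite records.

\begin{lemma}\label{l:time}
Let $B$ be a $q\times n$ matrix of even finite measures supported in $[-L,L]$, satisfying (B1), (B2) and (B3). Let $f\in C(\R)^n$. If $B*f=0$ on a compact interval of length greater than $2nL$, then each $f_j$ is a polynomial on this interval.
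\end{lemma}
\begin{proof}
We may take the interval to be $[0,T]$, with $T>2nL$. Let $f^+=f\mathbf 1_{[-L,\infty)}$. Then $B*f^+$ vanishes on $(-\infty,-2L)$ and equals $B*f$ on $[0,\infty)$. Thus
\[
B*f^+=h+h',\qquad\supp h\subset[-2L,0],\qquad\supp h'\subset[T,\infty).
\]
Take any $n+1$ rows, and compute determinants with the convolution product. The last column of $[B\,|\,B*f^+]$ is a combination of the others, so
\[
\det[B\,|\,h]=-\det[B\,|\,h'].
\]
The left side is supported in $(-\infty,nL]$ and the right side in $[T-nL,\infty)$. These sets are disjoint, so both sides vanish. Hence $[\hat B(z)\,|\,\hat h(z)]$ has rank at most $n$ for all $z$.

By (B3), for $z\ne0$ there is a unique $F(z)\in\C^n$ with $\hat B(z)F(z)=\hat h(z)$. By Cramer's rule, $F$ is holomorphic on $\C\setminus\{0\}$. Let $\Delta$ be the minor given by (B2). Again by Cramer's rule, each $\Delta F_j$ is the Fourier transform of a compactly supported measure. So $(iz)^\nu F$ is entire for some integer $\nu\ge1$. By Ehrenpreis' theorem, $(iz)^\nu F=\hat u$ for a vector $u$ of compactly supported distributions, and
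\[
B*u=\partial_t^\nu h .
\]
The right side vanishes on $(0,\infty)$. Since $B$ is even, (B1) applied to $u(-\,\cdot)$ gives $u=0$ on $(0,\infty)$. Next, $B*(\partial_t^\nu f^+-u)=\partial_t^\nu h'$ vanishes on $(-\infty,T)$, so (B1) gives $\partial_t^\nu f^+=u$ there. Therefore $\partial_t^\nu f=0$ on $(0,T)$.
\end{proof}

\begin{proof}[Proof of Propositions \ref{p:upper} and \ref{p:fixed}(ii)]
Take a layout given by Lemma \ref{l:generic}, and two $m$-configurations with the same record. Subtract them, and merge the sources that have both the same center and the same speed. This gives a family with $n\le2m$ and signals $f_j$. By \eqref{e:source}, $B*f=0$ on $[0,T]$. As $\rho_{ij}\le L$ and $T>4mL\ge2nL$, Lemma \ref{l:time} shows that every $f_j$ is a polynomial on $[0,T]$. No signal of either configuration is a polynomial there. So every source was merged with a source of the other configuration, and their signals differ by a polynomial.
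\end{proof}

\begin{proof}[Proof of Proposition \ref{p:lik}]
Take a layout given by Lemma \ref{l:generic} with $m=1$ and $P=2d+\delta$, and write $y_i=w^*(x_i,\cdot)$.

\emph{Step 1: separation.} For $(a,c)\in\overline\Omega\times\mathcal C$, set $\rho_i=|x_i-a|/c$ and
\[
Q(a,c)=\sum_{i<l}\|\beta_{\rho_i}*y_l-\beta_{\rho_l}*y_i\|^2_{L^2(L,T-L)} .
\]
The function $Q$ is continuous. Each term would vanish if $y$ were replaced by the record of a source $v$ with center $a$ and speed $c$. Since the $\beta_{\rho_i}$ are probability measures on $[-L,L]$, every such source satisfies
\begin{equation}\label{e:Q}
Q(a,c)\le 2q\sum_i\|y_i-v(x_i,\cdot)\|^2_{L^2(0,T)} .
\end{equation}
Suppose that $Q(a,c)=0$ with $(a,c)\ne(a^*,c^*)$. Then $\mu*f^*=0$ on $[L,T-L]$, where $\mu$ is the column of the $2\times2$ convolution minors of the matrix $B$ of the family $\{(a,c),(a^*,c^*)\}$. Its entries are even and supported in $[-2L,2L]$. It satisfies (B2) and (B3) by Lemma \ref{l:generic}. It satisfies (B1) by Titchmarsh's theorem, because the support of a nonzero even measure starts at a nonpositive time. As $T-2L>4L$, Lemma \ref{l:time} with $n=1$ makes $f^*$ a polynomial on $[L,T-L]$, which is excluded.

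So $Q>0$ away from $(a^*,c^*)$. By compactness, it remains to show that $Q(a(\hat\theta_N),c(\hat\theta_N))\to0$ in probability.

\emph{Step 2: noise and determinant.} Write $Y=\mathbf y+\xi$, where $\mathbf y=w^*(Z)$, and let $S_\theta=K_\theta(K_\theta+\lambda I)^{-1}$. Set
\[
J_N(\theta)=\mathbf y^T(I-S_\theta)\mathbf y=\min_{v\in\mathcal H_\theta}\big(|\mathbf y-v(Z)|^2+\lambda\|v\|^2_{\mathcal H_\theta}\big).
\]
Up to a term that does not depend on $\theta$,
\begin{equation}\label{e:split}
\lambda\mathcal L_N(\theta)=J_N(\theta)-2\mathbf y^TS_\theta\xi-\xi^TS_\theta\xi+\lambda\log\det(I+K_\theta/\lambda).
\end{equation}
By (H1), $K_\theta\le K_0$, where $K_0$ is $C$ times the Gram matrix of the $qN$ evaluations in $H^1(0,T)^q$. Hence $S_\theta\le S_0:=K_0(K_0+\lambda I)^{-1}$.

Split $[0,T]$ into $j\le N$ equal cells. Each cell contains $O(N/j)$ sampling times, and the squared oscillation of a function $g$ on a cell is at most $(T/j)\int_{\rm cell}|g'|^2$. So the sample vectors of the unit ball of $H^1(0,T)^q$ lie within squared distance $O(N/j^2)$ of a space of dimension at most $qj$. It follows that the $l$-th eigenvalue of $K_0$ is $O(N/l^2)$, and
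\[
\operatorname{tr}S_0\le\log\det(I+K_0/\lambda)=O(\sqrt N).
\]
Thus $\xi^TS_0\xi=O_{\mathbb P}(\sqrt N)$, and $|\mathbf y^TS_\theta\xi|\le|\mathbf y|(\xi^TS_0\xi)^{1/2}=O_{\mathbb P}(N^{3/4})$. The last three terms of \eqref{e:split} are therefore $o_{\mathbb P}(N)$, uniformly in $\theta$.

\emph{Step 3: conclusion.} By (H2), $J_N(\theta^*)=o(N)$. By Step 2, $J_N(\hat\theta_N)=o_{\mathbb P}(N)$. Let $v$ attain the minimum defining $J_N(\hat\theta_N)$. Then $|\mathbf y-v(Z)|^2=o_{\mathbb P}(N)$, and (H1) gives $\sum_i\|v(x_i,\cdot)\|^2_{H^1}=o_{\mathbb P}(N)$. Comparing each function with its values at the sampling times, and using the uniform continuity of the $y_i$, we obtain for a constant $C'$
\[
\sum_i\|y_i-v(x_i,\cdot)\|^2_{L^2(0,T)}\le\frac{C'}{N}|\mathbf y-v(Z)|^2+\frac{C'}{N^2}\sum_i\|v(x_i,\cdot)\|_{H^1}^2+o(1)=o_{\mathbb P}(1).
\]
Together with \eqref{e:Q}, this proves the proposition.
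\end{proof}

\end{document}
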